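# Self-tuning of randomized cautious adaptive controllers without excitation assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

At every step, the cautious adaptive controller of Campi and Prandini draws a fixed number of models from the posterior distribution and minimizes their average cost. It is known to self-tune when the posterior variance decays polynomially, a condition that has been enforced by dither. We remove this condition. As in the original theorem, the plant is a single-input single-output ARX system with Gaussian noise, a Lebesgue-null set of plants is excluded, and the conclusions hold with probability 1.

For a general cost satisfying a local regularity condition, self-tuning holds unless the plant is *flat*, that is, unless one control law stays optimal along a segment of models that it cannot tell apart. An example shows that this exception is needed. If moreover the controller set is compact and the cost depends on the controller only through its transfer function, then even for flat plants any fixed cost tolerance is exceeded at only $O(\ln^3T)$ of the first $T$ steps. Closed-loop stability is not assumed. In LQG control almost no plant is flat, and we determine the almost sure upper rates of identification and tuning with their exact constants.

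*Keywords:* Adaptive control; Cautious control; Posterior sampling; Self-tuning; Closed-loop identifiability

## 1. Introduction

### 1.1. The cautious adaptive control problem

Let $J(\vartheta,\gamma)$ be the cost, for instance an $H_2$ or $H_\infty$ cost, of applying a controller $\gamma\in\Gamma$ to a model $\vartheta$. The true parameter $\vartheta^\circ$ is unknown, and what has been learned by time $t$ is described by a distribution $\mathscr P_t$ with variance $V_t$. Campi and Prandini [3] proposed to extract $M$ models from $\mathscr P_t$ at every step and to apply the controller with the least average cost on them.

Their Theorem 1 concerns ARX plants with Gaussian noise. For $\vartheta^\circ$ outside a null set, and under a continuity condition on $J$, it shows that $J(\vartheta^\circ,\gamma_t)$ tends to its infimum provided that
$$\|V_t\|=O(t^{-\mu})\quad\text{for some }\mu>0. \tag{1}$$

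### 1.2. The excitation problem

Condition (1) concerns the trajectory that the algorithm itself produces, and in [3] it is secured by adding dither. The difficulty is classical. Under a fixed feedback, different models can generate identical data, and for general costs this can prevent self-tuning [13,15]. The usual remedies are dither [4] and cost-biased estimation [2]. Exact asymptotics for certainty equivalence with dither are given in [19]. Minimum variance control is a special case in which probing is not needed [10,14].

For $M=1$ the algorithm is Thompson sampling. For quadratic costs, regret bounds are known for scalar states [1], and for vector states after a phase of injected noise [9]. Almost sure bounds are known for an episodic version started from a stabilizing feedback [6]. Finite Markov decision processes and countable model classes are treated in [8] and [12]. All these works concern sums of stage costs and a single extraction. Average-cost design from a batch of externally excited data is analyzed in [7]. We know of no result that dispenses with (1) for a general criterion $J$, or for LQG control with $M>1$.

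### 1.3. Randomization as a source of excitation

The extractions were introduced in [3] to simplify computation. We show that they also provide the excitation needed for tuning. If only $O(\ln T)$ information has been collected in some direction, then models displaced slightly in that direction are extracted polynomially often. On the other hand, controllers that can detect the displacement can have been used in only polylogarithmically many windows of bounded gain. The second fact is the main technical point, and it holds whether or not the loop is stable.

Sections 2 and 3 introduce the notions used and the algorithm. The two facts above are proven in Sections 4 and 5 and combined in Section 6. Section 7 deals with LQG control, the proofs being given in the appendices. Open problems are indicated in Section 8.

## 2. Tuning and identifiability notions

The plant is $\mathscr Ay_t=z^{-1}\mathscr Bu_t+e_t$, where $\mathscr A=1-\sum_{i=1}^na_iz^{-i}$, $\mathscr B=\sum_{i=1}^mb_iz^{-(i-1)}$ and $n,m\ge1$. Equivalently,
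$$y_{t+1}=\varphi_t^\top\vartheta^\circ+e_{t+1},\qquad \varphi_t=[y_t,\dots,y_{t-n+1},u_t,\dots,u_{t-m+1}]^\top,$$
with $\vartheta^\circ=[a_1,\dots,a_n,b_1,\dots,b_m]^\top$. The noise is white and Gaussian, with zero mean and a known variance that we normalize to 1. Initial conditions are deterministic.

Controllers have the form $\mathscr C_\gamma u_t=\mathscr D_\gamma y_t$. Here $\mathscr C_\gamma$ and $\mathscr D_\gamma$ are polynomials in $z^{-1}$ of degree at most $p$, the constant term of $\mathscr C_\gamma$ is 1, and $\gamma\in\Gamma\subseteq\mathbb R^{2p+1}$ lists the other coefficients. Padding with zeros, we take $p\ge\max(n,m)$.

The cost is a function $J:\mathbb R^{n+m}\times\Gamma\to[0,\infty)$. We write $J^*(\vartheta)=\inf_\gamma J(\vartheta,\gamma)$, and $\Gamma^\circ(\vartheta)$ for the set of minimizers.

**Definition 1.** For $\alpha>0$, time $t$ is *$\alpha$-mistuned* if $J(\vartheta^\circ,\gamma_t)>J^*(\vartheta^\circ)+\alpha$. The controller *self-tunes* if $J(\vartheta^\circ,\gamma_t)\to J^*(\vartheta^\circ)$ with probability 1.

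**Definition 2.** A model $\vartheta$ is *regular* if there are a neighborhood $U$ of $\vartheta$, a compact $\Gamma_0\subseteq\Gamma$ and $\alpha_0>0$ such that $J$ is continuous at every point of $U\times\Gamma_0$, and $J\ge J^*(\vartheta)+\alpha_0$ on $U\times(\Gamma\setminus\Gamma_0)$.

If $\Gamma$ is compact and $J$ is continuous, every model is regular. In general the regular models form an open set, on which $\Gamma^\circ(\vartheta)$ is nonempty and compact. Optimal controllers need not be unique or stabilizing.

For $v\in\mathbb R^{n+m}$, define polynomials $\mathscr C_v,\mathscr D_v$ by $v^\top\varphi_t=\mathscr C_vu_t-\mathscr D_vy_t$, and put
$$\mathscr E(\gamma,v)=\mathscr C_\gamma\mathscr D_v-\mathscr D_\gamma\mathscr C_v .$$

**Definition 3.** Controller $\gamma$ is *blind* to $v\ne0$ if $\mathscr E(\gamma,v)=0$. A model $\vartheta$ is *flat* if there is $v\ne0$ such that, for all sufficiently small $|\lambda|$, the set $\Gamma^\circ(\vartheta+\lambda v)$ contains a controller blind to $v$.

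Under a fixed controller, the loop started at rest satisfies $\mathscr C_\gamma(v^\top\varphi_t)=-\mathscr E(\gamma,v)y_t$. Blindness thus gives $v^\top\varphi_t\equiv0$, and all the models $\vartheta^\circ+\lambda v$ produce the same data. All controllers blind to $v$ have the same transfer function, namely $\mathscr D_v/\mathscr C_v$.

Unlike (1), regularity and flatness are properties of the design problem and do not involve the trajectory.

## 3. The randomized algorithm

Fix any Gaussian prior with mean $\hat\vartheta_0$ and variance $V_0>0$. The Kalman filter gives a Gaussian $\mathscr P_t$, with mean $\hat\vartheta_t$, variance $V_t$ and density $\pi_t$, where
$$\pi_{t+1}(\vartheta)\propto\pi_t(\vartheta)\exp\big(-\tfrac12(y_{t+1}-\varphi_t^\top\vartheta)^2\big),\qquad R_t:=V_t^{-1}=V_0^{-1}+\sum_{s<t}\varphi_s\varphi_s^\top. \tag{2}$$

**Algorithm 1** ([3]). Fix an integer $M\ge1$ and deterministic tolerances $\epsilon_t\ge0$ with $\epsilon_t\to0$. At time $t$:

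1. extract $\vartheta_{i,t}=\hat\vartheta_t+V_t^{1/2}\xi_{i,t}$, $i=1,\dots,M$, using fresh independent standard Gaussian vectors $\xi_{i,t}$;
2. select, as a measurable function of $t$ and of these extractions, a $\gamma_t\in\Gamma$ that minimizes $M^{-1}\sum_iJ(\vartheta_{i,t},\gamma)$ to within $\epsilon_t$;
3. compute $u_t$ from $\mathscr C_{\gamma_t}u_t=\mathscr D_{\gamma_t}y_t$.

No dither is used. The tolerances cover cases in which the minimum is not attained. Since $M$ is arbitrary, it can be chosen as in [3], so that the robustness guarantees given there are retained.

Definition 2 and uniform continuity on compact sets give the following property.

**(C)** If $\vartheta$ is regular and $G$ is a neighborhood of $\Gamma^\circ(\vartheta)$ in $\Gamma$, then $\vartheta$ has a neighborhood $U$ such that, for large $t$, $\gamma_t\in G$ whenever all the extractions at time $t$ lie in $U$.

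In particular, (C) applies to $G=\{\gamma:J(\vartheta,\gamma)\le J^*(\vartheta)+\alpha\}$.

## 4. Behavior of $\mathscr P_t$

Set $L=8p$. A *window* is a set of times $\{t,\dots,t+L-1\}$, and $t+4p$ is its *center*. Let $\mathscr F_t$ be generated by $\vartheta^\circ$, the noise up to time $t$ and the extractions before time $t$. Define $\xi_{0,t}$ by $\vartheta^\circ=\hat\vartheta_t+V_t^{1/2}\xi_{0,t}$, and put
$$\Xi_t=1+\sum_{s=t}^{t+L-1}\Big(e_{s+1}^2+\sum_{i=0}^M\|\xi_{i,s}\|^2\Big).$$
The first lemma uses the Bayesian embedding method of [10,17].

**Lemma 1.** *There are a constant $k$ and a Lebesgue-null set $\mathscr N$ such that, for $\vartheta^\circ\notin\mathscr N$, with probability 1:*

(i) $\Xi_t=O(\ln t)$;

(ii) $\sum_t\rho_t<\infty$, *where* $\rho_t=E[\Xi_t\mathbf 1\{\Xi_t>k\ln(t+2)\}\mid\mathscr F_t]$;

(iii) $\hat\vartheta_t+V_t^{1/2}\xi^\circ\to\vartheta^\circ$ *for some finite vector $\xi^\circ$ depending on the trajectory.*

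**Proof.** Draw $\vartheta^\circ$ from the prior. Then $\mathscr P_t$ is its conditional law given the observations and the past extractions [5], so $\xi_{0,t}$ is standard Gaussian. Hence $\Xi_t-1$ is a sum of a fixed number of squares of standard Gaussian variables. For large $k$, a union bound gives $\Pr\{\Xi_t>k\ln(t+2)\}=O(t^{-4})$, which proves (i). By the Cauchy–Schwarz inequality $E\rho_t=O(t^{-2})$, which proves (ii).

The sequence $V_t$ is decreasing and $\hat\vartheta_t$ is an $L^2$-bounded martingale, so both converge. By Fatou's lemma $\xi_{0,t}$ has a finite limit point $\xi^\circ$, and (iii) follows. Fubini's theorem transfers the three statements to almost every fixed $\vartheta^\circ$. □

From now on, $\vartheta^\circ\notin\mathscr N$ is fixed.

We shall use a standard counting estimate. Let $I_j$ be finitely many adapted indicator variables, with conditional means $p_j$ given the past. For $x>0$, each of the inequalities
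$$\sum I_j\le2\sum p_j+x,\qquad \sum p_j\le2\sum I_j+2x \tag{3}$$
fails with probability at most $\exp(-x)$. Indeed, $\exp\sum(I_j-2p_j)$ and $\exp\sum(p_j/2-I_j)$ are supermartingales.

Say that $v$ is *weakly observed at level $\ell$* along an infinite set of times $\mathscr T$ if there are unit vectors $v_T$, $T\in\mathscr T$, with
$$v_T\to v,\qquad v_T^\top R_Tv_T\le\ell\ln T .$$
If $\|V_t\|\ln t$ does not tend to zero, such $v$, $\ell$ and $\mathscr T$ exist by compactness of the unit sphere.

**Lemma 2.** *With probability 1, the following holds for every $v$ that is weakly observed at some level $\ell$ along some $\mathscr T$. Let $\lambda^2\ell<1/(2ML)$, and let $U$ be a neighborhood of $\vartheta^\circ+\lambda v$. Then, for all large $T\in\mathscr T$, at least $T^{1/3}$ windows contained in $[T/2,T)$ have all their extractions in $U$.*

**Proof.** It is enough to consider the countably many open balls $U$ with rational center and radius. Given $U$ and $T$, call time $t$ successful if all its extractions lie in $U$, or if $\mathscr P_t(U)<T^{-1/(2ML)}$.

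Given $\mathscr F_t$, success has probability at least $T^{-1/(2L)}$. A whole window is therefore successful with conditional probability at least $T^{-1/2}$. For large $T$, the interval $[T/2,T)$ contains at least $T/(3L)$ disjoint windows. By (3) with $x=2\ln T$ and the Borel–Cantelli lemma, at least $T^{1/3}$ of them are successful for all large $T$.

It remains to exclude the second kind of success when $T\in\mathscr T$ is large and $T/2\le t<T$. Put $d=V_t^{1/2}\xi^\circ+\lambda v_T$. By Lemma 1(iii), there is a fixed ball $U_0$ centered at the origin such that $\hat\vartheta_t+d+U_0\subseteq U$. Since $R_t\le R_T$,
$$\tfrac12d^\top R_td\le\|\xi^\circ\|^2+\lambda^2\ell\ln T .$$
Averaging the Gaussian density over opposite points of $U_0$ gives
$$\mathscr P_t(U)\ge\exp(-\tfrac12d^\top R_td)\,\mathscr P_t(\hat\vartheta_t+U_0)\ge cT^{-\lambda^2\ell}.$$
Here $c>0$ does not depend on $t$ or $T$, because $V_t\le V_0$. The last quantity exceeds $T^{-1/(2ML)}$ for large $T$. □

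A first consequence is the sharp form of [3, Proposition 1].

**Proposition 1.** *On almost every trajectory, $\max_i\|\vartheta_{i,t}-\vartheta^\circ\|\to0$ if and only if $\|V_t\|\ln t\to0$.*

**Proof.** By Lemma 1(i),
$$\|\hat\vartheta_t-\vartheta^\circ\|^2+\max_i\|\vartheta_{i,t}-\vartheta^\circ\|^2=O(\|V_t\|\ln t). \tag{4}$$
This gives sufficiency. For necessity, apply Lemma 2 with a small $\lambda\ne0$. □

## 5. Excitation produced by the extractions

Let $h$ be a positive integer and $v$ a unit vector. A window is *$h$-probing for $v$* if all its controllers satisfy $\|\gamma_s\|\le h$ and the controller $\gamma$ at its center satisfies $\|\mathscr E(\gamma,v)\|\ge1/h$. The norm of a polynomial is the Euclidean norm of its coefficients.

We show that probing windows yield information in direction $v$. There are three obstacles: the signals may be arbitrarily large, $v$ may depend on the whole trajectory, and the controllers depend on the noise. The next lemma deals with the first two.

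Put $\Delta_v=\mathscr A\mathscr C_v-z^{-1}\mathscr B\mathscr D_v$. The determinant of the linear map $v\mapsto\Delta_v$, into polynomials of degree less than $n+m$, is a polynomial in $\vartheta^\circ$. It is nonzero when $\mathscr A=1$ and $z^{-1}\mathscr B=z^{-m}$. Enlarging $\mathscr N$, we may thus assume that this map is invertible.

With $w_s=v^\top\varphi_s$, the plant equation gives
$$\Delta_vy_s=\mathscr C_ve_s+z^{-1}\mathscr Bw_s,\qquad \Delta_vu_s=\mathscr D_ve_s+\mathscr Aw_s. \tag{5}$$

**Lemma 3.** *Fix arbitrary initial conditions and controllers $\gamma_0,\dots,\gamma_{L-1}$ that are $h$-probing for $v_0$. Let $0<\eta\le1\le K$. Consider the noise vectors $\nu=(e_1,\dots,e_{L-1})$ with $\|\nu\|\le K$ for which some unit vector $v$ satisfies*
$$\|v-v_0\|\le\eta/K,\qquad \max_{0\le s<L}|v^\top\varphi_s|\le\eta .$$
*They all lie between two parallel hyperplanes at distance $c\eta$, where $c$ depends only on $h$, $p$ and $\vartheta^\circ$.*

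**Proof.** Implied constants depend only on $h,p,\vartheta^\circ$. Write $\varphi_s=\varphi_s^0+\Phi_s\nu$, where $\Phi_s\nu$ is the response from rest. The matrices $\Phi_s$ depend continuously on the controllers and are $O(1)$.

Take two such noise vectors $\nu,\nu'$, with directions $v,v'$ and regressors $\varphi_s,\varphi'_s$. Then
$$v_0^\top\Phi_s(\nu'-\nu)=v'^\top(\varphi_s'-\varphi_s)+O(\eta)=(v-v')^\top\varphi_s+O(\eta).$$
Apply the filter $\Delta_v$ to both sides. By (5), $\Delta_v\varphi_s=O(K)$ for $2p\le s<L$, whatever the initial conditions. The right side thus becomes $O(\eta)$. Replacing $\Delta_v$ by $\Delta_{v_0}$ on the left costs a further $O(\eta)$. Hence
$$\|\Lambda(\nu'-\nu)\|=O(\eta),\qquad \Lambda\nu:=\big(\Delta_{v_0}[v_0^\top\Phi_s\nu]\big)_{2p\le s<L}. \tag{6}$$

We claim that $\Lambda\ne0$. Suppose otherwise, and put $\gamma=\gamma_{4p}$. Let $i_1<2p$ and $i_2<p$ be the lowest powers of $z^{-1}$ occurring in $\mathscr E(\gamma,v_0)$ and in $\mathscr C_{v_0}$, with $i_2=0$ if $\mathscr C_{v_0}=0$. Start the loop at rest, and choose the noise so that $y$ is a unit impulse at time $4p+i_2-i_1>2p$. This is possible because $e_s$ enters $y_s$ additively.

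The signal $w_s=v_0^\top\varphi_s$ vanishes for $s\le2p$. Since $\Lambda=0$ and $\Delta_{v_0}$ is a nonzero polynomial of degree less than $2p$, it vanishes for all $s<6p$. The signal $\psi_s=\mathscr C_\gamma u_s-\mathscr D_\gamma y_s$ therefore satisfies
$$\mathscr C_{v_0}\psi_s=\mathscr C_\gamma w_s+\mathscr E(\gamma,v_0)y_s=\mathscr E(\gamma,v_0)y_s,\qquad s<6p .$$
The right side is first nonzero at $s=4p+i_2$. So $\mathscr C_{v_0}\ne0$, and $\psi_s$ is first nonzero at $s=4p$. But $\gamma$ is the controller applied at that time, so $\psi_{4p}=0$. This contradiction proves the claim.

The tuples $(\gamma_0,\dots,\gamma_{L-1},v_0)$ satisfying the probing inequalities form a compact set, on which $\Lambda$ is continuous. Hence $\|\Lambda\|$ is bounded away from zero. By (6), the component of $\nu'-\nu$ along a leading right singular vector of $\Lambda$ is $O(\eta)$. □

To deal with the third obstacle, we show that the noise remains diffuse when the extractions are given. Let $N_h(T,v)$ be the number of windows in $[0,T)$ that are $h$-probing for $v$.

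**Proposition 2.** *With probability 1, for every $h$ there is $c$ such that, for all large $T$ and all unit vectors $v$,*
$$N_h(T,v)\le c\,(\ln T)^2\,v^\top R_Tv .$$

**Proof.** Fix $h$, a large $T$, a unit vector $v_0$, and a window in $[0,T)$ starting at $t$. Let $\mathsf A_t$ be the event that the window is $2h$-probing for $v_0$. Let $\mathsf B_t\subseteq\mathsf A_t$ be the event that, in addition, every unit $v$ with $\|v-v_0\|\le1/T$ has $|v^\top\varphi_s|>\eta$ at some time $s$ of the window. The number $\eta$ is chosen below.

Write $\theta$ for the extractions in the window, and $\nu=(e_{t+1},\dots,e_{t+L-1})$. Given $\mathscr F_t$, their joint density is
$$f(\theta,\nu)=(2\pi)^{-(L-1)/2}\exp(-\tfrac12\|\nu\|^2)\prod_{s=t}^{t+L-1}\prod_{i=1}^M\pi_s(\vartheta_{i,s}).$$
The controllers, and hence $\mathsf A_t$, depend on $\theta$ alone. For fixed $\theta\in\mathsf A_t$, the regressors are affine in $\nu$ with a bounded linear part.

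Put $\varepsilon_j(\vartheta)=e_{j+1}-\varphi_j^\top(\vartheta-\vartheta^\circ)$. By (2),
$$\nabla_\nu\ln\pi_s(\vartheta)=-H_s(\vartheta)+\int H_s\,d\mathscr P_s,\qquad H_s=\sum_{t\le j<s}\varepsilon_j\nabla_\nu\varepsilon_j .$$
Let $Q_s(\vartheta)=(\vartheta-\vartheta^\circ)^\top R_s(\vartheta-\vartheta^\circ)$. Since $R_s\ge V_0^{-1}+\varphi_j\varphi_j^\top$ for $j<s$, we have
$$|\varepsilon_j|\le|e_{j+1}|+Q_s^{1/2},\qquad \|\nabla_\nu\varepsilon_j\|\le c(1+Q_s^{1/2}).$$
Moreover, $Q_s(\vartheta_{i,s})=\|\xi_{i,s}-\xi_{0,s}\|^2$ and $\int Q_s\,d\mathscr P_s=n+m+\|\xi_{0,s}\|^2$. It follows that
$$\|\nabla_\nu\ln f\|\le c\,\Xi_t\quad\text{on }\mathsf A_t, \tag{7}$$
with a deterministic constant that does not depend on the size of the signals.

An integrable $C^1$ function on a line is bounded by the integral of the modulus of its derivative. Hence the integral of $f(\theta,\cdot)$ between two parallel hyperplanes is at most their distance times $\int\|\nabla_\nu f\|\,d\nu$.

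Take $K=(k\ln T)^{1/2}$, so that $\Pr\{\|\nu\|>K\mid\mathscr F_t\}\le\rho_t$. If $K/T\le\eta\le1$, Lemma 3 and (7) give, after integration over $\theta$,
$$\begin{aligned}
\Pr\{\mathsf A_t\setminus\mathsf B_t\mid\mathscr F_t\}&\le\rho_t+c_1\eta\,E[\mathbf 1_{\mathsf A_t}\Xi_t\mid\mathscr F_t]\\
&\le\rho_t+c_1\eta\big(k\ln T\,\Pr\{\mathsf A_t\mid\mathscr F_t\}+\rho_t\big).
\end{aligned}$$
The choice $\eta=1/(2c_1k\ln T)$ is admissible for large $T$ and yields
$$\Pr\{\mathsf A_t\mid\mathscr F_t\}\le2\Pr\{\mathsf B_t\mid\mathscr F_t\}+4\rho_t. \tag{8}$$

Let $v_0$ range over a $1/T$-net of the unit sphere with at most $(3T)^{n+m}$ points. Split the starting times into residue classes modulo $L$, so that the windows in each class are disjoint. Apply (3) to both families of events with $x=(n+m+2)\ln T$. By (8), a union bound and the Borel–Cantelli lemma, for all large $T$, every net point and every class,
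$$\sum\mathbf 1_{\mathsf A_t}\le8\sum\mathbf 1_{\mathsf B_t}+9x+8\sum_{t\ge0}\rho_t .$$

Given a unit $v$, take a net point $v_0$ within $1/T$ of it. For large $T$, a window that is $h$-probing for $v$ is $2h$-probing for $v_0$. In each class, $\eta^2\sum\mathbf 1_{\mathsf B_t}\le v^\top R_Tv$. Therefore
$$N_h(T,v)\le8L\eta^{-2}\,v^\top R_Tv+O(\ln T).$$
The last term is absorbed because $v^\top R_Tv\ge1/\|V_0\|$. □

## 6. Self-tuning properties

We can now prove the main result. The null set in its statement may depend on the prior and on the other design choices.

**Theorem 1.** *Run Algorithm 1 with any $M\ge1$. For every regular $\vartheta^\circ$ outside a Lebesgue-null set, the following hold with probability 1.*

(a) *If $\vartheta^\circ$ is not flat, then*
$$\|V_t\|\ln t\to0,\qquad\hat\vartheta_t\to\vartheta^\circ,\qquad J(\vartheta^\circ,\gamma_t)\to J^*(\vartheta^\circ).$$

(b) *Suppose that $\Gamma$ is compact and that $J(\vartheta^\circ,\gamma)$ depends on $\gamma$ only through $\mathscr D_\gamma/\mathscr C_\gamma$. Then, whether or not $\vartheta^\circ$ is flat, the number of $\alpha$-mistuned times before $T$ is $O(\ln^3T)$ for every $\alpha>0$.*

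**Proof.** Fix a trajectory on which the conclusions of Sections 4 and 5 hold. We first establish the following claim.

**(∗)** If $v$ is weakly observed at level $\ell$, if $\lambda^2\ell<1/(2ML)$, and if $\vartheta^\circ+\lambda v$ is regular, then $\Gamma^\circ(\vartheta^\circ+\lambda v)$ contains a controller blind to $v$.

Suppose it does not. By compactness, there are an integer $h$ and a neighborhood $G$ of $\Gamma^\circ(\vartheta^\circ+\lambda v)$ such that
$$\|\gamma\|\le h,\qquad\|\mathscr E(\gamma,v_T)\|\ge1/h$$
for all $\gamma\in G$ and all large $T\in\mathscr T$. Property (C) and Lemma 2 then give $N_h(T,v_T)\ge T^{1/3}$. Proposition 2 gives $N_h(T,v_T)=O(\ln^3T)$. This contradiction proves (∗).

(a) If $\|V_t\|\ln t$ does not tend to zero, some $v$ is weakly observed. Since the regular models form an open set, (∗) shows that $\vartheta^\circ$ is flat. So $\|V_t\|\ln t\to0$, and the other two limits follow from (4) and (C).

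(b) Let $N(T)$ count the $\alpha$-mistuned times before $T$, and suppose that $N(T)/\ln^3T$ is unbounded. As $N$ increases only at mistuned times, the ratio tends to infinity along some set $\mathscr T$ of mistuned times.

By (C), at each large $T\in\mathscr T$ some extraction lies outside a fixed neighborhood of $\vartheta^\circ$. By (4), $\|V_T\|\ln T$ is then bounded away from zero on $\mathscr T$. After passing to a subsequence, some $v$ is weakly observed along $\mathscr T$.

By (∗) with $\lambda=0$, an optimal controller for $\vartheta^\circ$ is blind to $v$. Every controller in $\Gamma$ that is blind to $v$ has the same transfer function, and so is optimal too. The closure of
$$\{\gamma\in\Gamma:J(\vartheta^\circ,\gamma)>J^*(\vartheta^\circ)+\alpha\}$$
is compact and, by regularity, contains no optimal controller. It therefore contains no controller blind to $v$.

Consequently there is $h$ such that, for large $T\in\mathscr T$, every window centered at a mistuned time is $h$-probing for $v_T$. By Proposition 2,
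$$N(T)\le N_h(T,v_T)+L=O(\ln^3T)$$
along $\mathscr T$, a contradiction. □

The exclusion of flat plants in (a) cannot be dropped. Take $n=m=1$, controllers $u_t=\gamma y_t$ with $\Gamma=\{0,1\}$, and $J=(a_1+b_1\gamma)^2$. Almost every plant has a unique optimal gain $\gamma^\circ$, whose cost is positive.

On a trajectory where the cost converges to $J^*(\vartheta^\circ)$, eventually $\gamma_t=\gamma^\circ$. For the unit vector $v$ proportional to $[-\gamma^\circ,1]^\top$, the quantity $v^\top R_Tv$ then stays bounded, so $v$ is weakly observed at every level $\ell>0$. Along the line $\vartheta^\circ+\lambda v$ the cost of $\gamma^\circ$ is constant, whereas the other gain has cost zero for one value of $\lambda$. That gain is not blind to $v$, which contradicts (∗).

In this example, therefore, self-tuning fails with probability 1 for almost every plant. Part (b) still applies.

## 7. Application example: LQG control

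We turn to the example of [3, Section 7]. Let $q=n+m-1$ and
$$x_t=[y_t,\dots,y_{t-n+1},u_{t-1},\dots,u_{t-m+1}]^\top,$$
so that $x_{t+1}=Ax_t+Bu_t+Ce_{t+1}$ with $C=[1,0,\dots,0]^\top$. The controllers are $u_t=\gamma x_t$, with $\Gamma=\mathbb R^q$.

If $\gamma$ stabilizes $\vartheta$, let $J'(\vartheta,\gamma)$ be the stationary mean of $y_t^2+ru_t^2$ and set $J=\beta J'/(1+\beta J')$, where $r,\beta>0$. Otherwise set $J=1$.

Let $P$ be the stabilizing solution of the Riccati equation for the true plant, and define
$$\bar r=r+B^\top PB,\qquad\gamma^\circ=-\bar r^{-1}B^\top PA,\qquad F=A+B\gamma^\circ,$$
$$\Sigma=\sum_{j\ge0}F^jCC^\top(F^\top)^j,\qquad g=-\bar r^{-1}C^\top PF,\qquad\kappa=g\Sigma g^\top .$$
Appendix A shows that almost every plant is regular, is not flat, and has $\kappa>0$. Theorem 1(a) thus gives self-tuning. The rates are obtained in Appendix B.

**Theorem 2.** *Run Algorithm 1 for this cost, with any $M\ge1$ and with $\epsilon_t=O(1/t)$. For almost every $\vartheta^\circ$, with probability 1, $\gamma_t\to\gamma^\circ$ and*
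$$\lim_{T\to\infty}\frac1T\sum_{t<T}(y_t^2+ru_t^2)=J'(\vartheta^\circ,\gamma^\circ), \tag{9}$$
$$\limsup_{t\to\infty}\sqrt t\,\|V_t\|=(1+\|\gamma^\circ\|^2)\sqrt{\frac M{2\kappa}}, \tag{10}$$
$$\limsup_{t\to\infty}\frac{\sqrt t}{\ln t}\big[J'(\vartheta^\circ,\gamma_t)-J'(\vartheta^\circ,\gamma^\circ)\big]=\bar r\sqrt{\frac{2\kappa}M}. \tag{11}$$

Thus (1) holds automatically with $\mu=1/2$, and with no larger exponent. The plant may be unstable or non-minimum phase, and no stabilizing controller has to be known.

A simulation in [3] was interpreted as showing that the scheme without dither stays suboptimal forever. By (9), this is not so for almost every plant, although the theorem cannot certify one prescribed plant. The sample size rule of [3] gives $M\approx4\times10^6$ for that simulation. The factor $\sqrt M$ in (10) suggests why learning was not visible there.

## 8. Discussion and open problems

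The null set comes in part from Bayesian embedding, as it does in [3]. We do not know whether Theorem 1 holds for every regular plant. The proofs also rely on Gaussian noise and on a model class that contains the plant.

The example in Section 6 shows that mistuned times can be infinite in number. We do not claim that the exponent 3 in Theorem 1(b) is the best possible.

Finally, Lemma 2 uses the fact that $M$ is fixed and finite. Exact minimization of the posterior mean cost is not covered.

## 9. Conclusions

For almost every regular, non-flat plant, the randomized cautious controller self-tunes with no dither and no assumption on the trajectory. For compact controller sets and costs determined by the transfer function, flatness causes at most a polylogarithmic number of mistuned steps. In LQG control, the constants in (10) and (11) show how the number of extractions affects identification and tuning.

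## Appendix A. Generic properties of optimal LQG control

In both appendices, coordinates are reordered so that $\varphi_t=[x_t^\top,u_t]^\top$ and $b_1$ is the last entry of $\vartheta$. Put $v(\gamma)=[-\gamma,1]^\top$ and $v^\circ=v(\gamma^\circ)$. In this appendix the quantities of Section 7 are regarded as functions of $\vartheta$.

**Lemma A.1.** *Almost every $\vartheta$ is stabilizable, has $(F,C)$ controllable, and has $g\ne0$. In particular, $\Sigma>0$ and $\kappa>0$.*

**Proof.** We have $\det(I-z^{-1}(A+B\gamma))=\Delta_{v(\gamma)}$. When $v\mapsto\Delta_v$ is invertible, the solution of $\Delta_v=1$ gives a stabilizing controller. The open set $\mathscr S$ of stabilizable models thus has full measure.

The substitution $z^{-1}\mapsto\tau z^{-1}$ in plant and controller multiplies the closed-loop eigenvalues by $\tau$. Hence the path $(\tau^ia_i,\tau^ib_i)$, $0\le\tau\le1$, joins any point of $\mathscr S$ to the origin within $\mathscr S$, and $\mathscr S$ is connected.

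By the shift structure, $Ax=\lambda x$, $\lambda\ne0$ and $C^\top x=0$ imply $x=0$. So every model is detectable and $P$ exists on $\mathscr S$. It is real analytic there by the implicit function theorem, since the linearized Riccati operator $X\mapsto X-F^\top XF$ is invertible.

It now suffices to find one model in $\mathscr S$ at which $g$ and the controllability determinant are nonzero. Take $a_n\ne0$, $b_1\ne0$ and $b_2=\dots=b_m=0$. This model admits deadbeat control. Past inputs do not affect its future cost, so the corresponding rows and columns of $P$ vanish.

Hence $\gamma^\circ$ uses outputs only, and its coefficient of $y_{t-n+1}$ is $-a_nb_1P_{11}/\bar r\ne0$. In closed loop, $x_t$ is then an invertible triangular function of $y_t,\dots,y_{t-q+1}$. The noise can assign these outputs freely, so $(F,C)$ is controllable. Finally,
$$0\ne r\gamma^\circ=-B^\top PF=-b_1C^\top PF,$$
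so $g\ne0$. □

**Lemma A.2.** *Let $\vartheta$ have the properties in Lemma A.1. Then $\vartheta$ is regular and not flat. The function $J(\vartheta,\cdot)$ has the unique minimizer $\gamma^\circ$, at which its Hessian is positive definite. The derivative of $\gamma^\circ(\cdot)$ in direction $v^\circ$ is $g$.*

**Proof.** For a stabilizing $\gamma$, put $\delta=\gamma-\gamma^\circ$ and $w_j=\delta(A+B\gamma)^jC$. Completing the square in the Riccati equation gives
$$J'(\vartheta,\gamma)-J'(\vartheta,\gamma^\circ)=\bar r\sum_{j\ge0}w_j^2. \tag{A.1}$$
Also, $\delta F^jC=w_j-\sum_{i<j}\delta F^{j-1-i}Bw_i$. By controllability,
$$\|\delta\|\le c(1+\|\delta\|)\max_{j<q}|w_j|.$$
So (A.1) is at least $c'\|\delta\|^2/(1+\|\delta\|)^2$, locally uniformly in $\vartheta$. This proves uniqueness and the statement on the Hessian. It also proves regularity, with $\Gamma_0$ a small closed ball around $\gamma^\circ$.

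The derivative is a known computation, cf. [15,18]. Along $\vartheta+\lambda v^\circ$ we have $\dot A=-C\gamma^\circ$ and $\dot B=C$, so $\dot F=B\dot\gamma^\circ$ at $\lambda=0$. Differentiate the identities
$$P=F^\top PF+CC^\top+r\gamma^{\circ\top}\gamma^\circ,\qquad r\gamma^\circ+B^\top PF=0 .$$
In view of the second, the first gives $\dot P=F^\top\dot PF$, so $\dot P=0$. The second then gives $\bar r\dot\gamma^\circ+C^\top PF=0$, that is, $\dot\gamma^\circ=g$.

If $\gamma^\circ$ is blind to $v$, then $v^\top\varphi_t$ vanishes on all reachable closed-loop states. By controllability, $v$ is a multiple of $v(\gamma^\circ)$. The same holds at all nearby models. Flatness would therefore make $\gamma^\circ(\vartheta+\lambda v^\circ)$ constant for small $\lambda$, contrary to $g\ne0$. □

## Appendix B. Proof of Theorem 2

All estimates hold with probability 1, for almost every $\vartheta^\circ$. We use the following consequence of [11, Lemma 2]. If $\iota_t$ is a martingale difference sequence with bounded conditional variance and $f_t$ is predictable, then
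$$\sum_{t<T}f_t\iota_t=O\Big(1+\Big(\sum_{t<T}f_t^2\Big)^{2/3}\Big). \tag{B.1}$$

*Step 1: stability and the shape of $V_t$.* By Appendix A, Theorem 1(a), (4) and (C), the estimate and all the extractions tend to $\vartheta^\circ$, and $\gamma_t\to\gamma^\circ$. In a suitable norm, $A+B\gamma_t$ is then eventually a uniform contraction. It follows that $\|x_t\|^2=O(\ln t)$ and $\sum_{t<T}\|x_t\|^2=O(T)$.

The difference between $x_t$ and the state of the optimal loop with the same noise is a stably filtered version of $(\gamma_t-\gamma^\circ)x_t$. Its sum of squares up to $T$ is therefore $o(T)$. The ergodic theorem gives (9) and
$$R_t/t\to[I,\gamma^{\circ\top}]^\top\,\Sigma\,[I,\gamma^{\circ\top}].$$

Let $X_t$ be the upper left $q\times q$ block of $R_t$. Let $S_t=\min_\gamma v(\gamma)^\top R_tv(\gamma)$, attained at $\bar\gamma_t$. Block inversion and the least squares recursion (see, e.g., [14, Lemma 4.1]) give
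$$V_t=\begin{bmatrix}X_t^{-1}&0\\0&0\end{bmatrix}+\frac{v(\bar\gamma_t)v(\bar\gamma_t)^\top}{S_t},\qquad S_{t+1}=S_t+\frac{((\gamma_t-\bar\gamma_t)x_t)^2}{1+x_t^\top X_t^{-1}x_t}. \tag{B.2}$$
We have $X_t/t\to\Sigma$, $\bar\gamma_t\to\gamma^\circ$ and $S_t=o(t)$. Hence
$$S_tV_t\to v^\circ v^{\circ\top},\qquad x_t^\top X_t^{-1}x_t\to0. \tag{B.3}$$

*Step 2: expansion of the controller.* For extractions near $\vartheta^\circ$, the average cost is uniformly strongly convex near $\gamma^\circ$, by Lemma A.2. By the implicit function theorem, its minimizer is a $C^1$ function of the $M$ extractions. This function is symmetric, and it equals $\gamma^\circ(\vartheta)$ when all its arguments equal $\vartheta$. Each of its $M$ partial derivatives at $(\vartheta^\circ,\dots,\vartheta^\circ)$ is therefore $1/M$ times the derivative of $\gamma^\circ(\cdot)$. Moreover, $\gamma_t$ is within $O(\sqrt{\epsilon_t})=O(t^{-1/2})$ of the minimizer.

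Put $\hat\gamma_t=\gamma^\circ(\hat\vartheta_t)$, or $\hat\gamma_t=0$ if $\hat\vartheta_t\notin\mathscr S$. By (B.3), $(S_tV_t)^{1/2}\to v^\circ v^{\circ\top}/\|v^\circ\|$. Thus
$$\sqrt{S_t}\,(\gamma_t-\hat\gamma_t)=\frac{g\,\zeta_t}{\sqrt M}+o(1)\,\omega_t, \tag{B.4}$$
where
$$\zeta_t=\frac1{\sqrt M}\sum_{i=1}^M\frac{v^{\circ\top}\xi_{i,t}}{\|v^\circ\|},\qquad\omega_t=1+\sum_{i=1}^M\|\xi_{i,t}\|.$$
The $\zeta_t$ are independent standard Gaussian variables, and $(\zeta_t,\omega_t)$ is independent of $\mathscr F_t$.

Set $\chi_t=\sqrt{S_t}(\gamma_t-\hat\gamma_t)x_t$ and $\chi_t^0=M^{-1/2}\zeta_t\,gx_t$. Applying (B.1) to $\zeta_t^2-1$ and to $\omega_t^2-E\omega_t^2$, we obtain
$$\sum_{t<T}(\chi_t^0)^2\sim\frac{\kappa T}M,\qquad\sum_{t<T}(\chi_t-\chi_t^0)^2=o(T). \tag{B.5}$$

*Step 3: lower bound on $S_t$.* The variable $f_t=\sqrt{S_t}(\hat\gamma_t-\bar\gamma_t)x_t$ is $\mathscr F_t$-measurable. By (B.1), the bound $\|x_t\|^2=O(\ln t)$ and Young's inequality,
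$$2\Big|\sum_{t<T}f_t\chi_t^0\Big|\le\sum_{t<T}f_t^2+O(\ln^2T).$$
With (B.5) and the triangle inequality, this gives
$$\sum_{t<T}(f_t+\chi_t)^2\ge(1-o(1))\,\kappa T/M.$$
By (B.2) and (B.3), $S_{t+1}^2-S_t^2\ge(2-o(1))(f_t+\chi_t)^2$. Summing yields
$$\liminf_{T\to\infty}S_T/\sqrt T\ge\sqrt{2\kappa/M}. \tag{B.6}$$

*Step 4: the estimation error.* We prove that
$$\|\hat\gamma_t-\gamma^\circ\|^2=o\Big(\frac{\ln t}{\sqrt t}\Big),\qquad\liminf_{T\to\infty}\frac1{\sqrt T}\sum_{t<T}((\hat\gamma_t-\gamma^\circ)x_t)^2=0. \tag{B.7}$$
By Fubini's theorem, it suffices to do so when $\vartheta^\circ$ is drawn from the prior.

Let $\hat b_t$ be the posterior mean of $b_1$. Its posterior variance is $1/S_t$. Given the observations and the extractions up to time $t$, the increment $\hat b_{t+1}-\hat b_t$ is centered Gaussian with the known variance $1/S_t-1/S_{t+1}$. Interpolating the normalized increments with independent Brownian bridges gives a continuous martingale whose quadratic variation at time $t$ is $1/S_0-1/S_t$.

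By the Dambis–Dubins–Schwarz theorem [16, Chapter V], on an enlarged probability space,
$$\hat b_t=\hat b_0+W'(1/S_0-1/S_t)$$
for a standard Brownian motion $W'$. Since $S_t\to\infty$ and $\hat b_t\to b_1$, reversing time at the deterministic instant $1/S_0$ gives
$$b_1-\hat b_t=W(1/S_t)$$
for a standard Brownian motion $W$, which we extend to $[0,\infty)$. Put $W^*(\tau)=\max_{[0,\tau]}|W|$.

Write $\vartheta^\circ-\hat\vartheta_t=(b_1-\hat b_t)v(\bar\gamma_t)+[d_t^\top,0]^\top$. The two terms are $R_t$-orthogonal, so $d_t^\top X_td_t\le\|\xi_{0,t}\|^2=O(\ln t)$. By (B.6), for some finite $c>0$,
$$\|\hat\gamma_t-\gamma^\circ\|^2=O\big(W^*(c/\sqrt t)^2+t^{-1}\ln t\big).$$
The law of the iterated logarithm at zero gives the first part of (B.7).

For the second part, put $Z(T)=T^{-1/2}\int_0^TW^*(t^{-1/2})^2\,dt$. Summation by parts, using $\sum_{t<T}\|x_t\|^2=O(T)$, bounds the sum in (B.7) by
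$$O\big(\sqrt T\,Z(T/c^2)+\ln^2T\big).$$
It remains to show that $\liminf Z(T)=0$. By Brownian scaling, every $Z(T)$ has the law of
$$Z(1)=\int_1^\infty2\tau^{-3}W^*(\tau)^2\,d\tau,$$
which has finite mean. Given the event $W^*(K)\le\delta$, which has positive probability, the mean of $Z(1)$ is $O(\delta^2+1/K)$. So $\Pr\{Z(1)<\varepsilon\}>0$ for every $\varepsilon>0$, and by Fatou's lemma $\Pr\{\liminf Z(T)\le\varepsilon\}>0$.

This lower limit depends only on the germ of $W$ at zero. By Blumenthal's zero–one law it is almost surely constant, and hence zero. This proves (B.7).

*Step 5: the exact constants.* We have
$$S_T\le v^{\circ\top}R_Tv^\circ=O(1)+\sum_{t<T}\Big((\hat\gamma_t-\gamma^\circ)x_t+\frac{\chi_t}{\sqrt{S_t}}\Big)^2 .$$
By (B.5), (B.6) and summation by parts,
$$\sum_{t<T}\frac{\chi_t^2}{S_t}\le(1+o(1))\,\frac{\kappa}{M}\,\frac{2\sqrt T}{\sqrt{2\kappa/M}}=(1+o(1))\sqrt{\frac{2\kappa T}M}.$$
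Together with (B.7) and the triangle inequality, this shows that equality holds in (B.6). Now (10) follows from (B.3).

Finally, (A.1), (B.4), (B.6), (B.7) and $\omega_t^2=O(\ln t)$ give
$$J'(\vartheta^\circ,\gamma_t)-J'(\vartheta^\circ,\gamma^\circ)=\frac{\bar r\kappa\,\zeta_t^2}{MS_t}+o\Big(\frac{\ln t}{\sqrt t}\Big).$$
Since $\limsup\zeta_t^2/\ln t=2$, the upper bound in (11) follows from (B.6).

For the lower bound, fix $0<\delta<1$. By the Gaussian tail estimate and the Borel–Cantelli lemma, for every large $T$ some $t\in[(1-\delta)T,T]$ has $\zeta_t^2\ge(2-\delta)\ln T$. Let $T$ run along a sequence on which $S_T/\sqrt T\to\sqrt{2\kappa/M}$, use $S_t\le S_T$, and let $\delta\to0$. This proves (11). □
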